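# Lower-Bound Certificates for k-Center and k-Containment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A core-set of $O(k/\varepsilon)$ points describes a nearly optimal solution of the Euclidean $k$-center problem. We ask how many input points are needed to prove that no much better solution exists. When the dimension is unrestricted, $k\ge2$ and $\varepsilon\le10^{-6}$, the worst-case answer is $k^{\Theta(k/\varepsilon)}$, the size of the whole branch-and-bound tree. For $k$ different 0-symmetric containers, again in unrestricted dimension, the question leads to Ramsey theory. Approximating the cost of every choice of centers within a factor $\alpha\in[3,5)$ takes exactly $r_k(3)-1$ points in the worst case, where $r_k(3)$ is the $k$-color Ramsey number of the triangle. Using recent lower bounds on Ramsey numbers, we show that certifying just the optimal value takes $k^{\Theta(k)}$ points for $\alpha\in[2,3)$, and superexponentially many for every constant $\alpha$. With a factor $O(\log k)$, however, $2^{O(k)}$ points suffice.

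**Keywords:** branch-and-bound, containment, core-sets, $k$-center, diameter partition, Helly-type theorems, Ramsey numbers.

## 1 Introduction

In the $k$-containment problem, a finite set $P$ has to be covered by translates of $\rho C_1,\dots,\rho C_k$ with $\rho$ as small as possible. Brandenberg and Roth [9] solve it by a branch-and-bound (B&B) scheme built on the core-sets of Bădoiu, Har-Peled and Indyk [6]. The points along one branch describe a good covering, but the proof of its quality uses the points of all branches. In [9], further lower bounds come from a relaxation involving a few unassigned points, and diameter partitioning is applied to samples of the input.

All these devices inspect a subset of $P$. How large must a subset be before its optimal value comes close to that of $P$? We call such a subset a certificate.

For $k=1$ the answer is known. Brandenberg and König [8] show that $\lceil 1/(2\varepsilon+\varepsilon^2)\rceil+1$ is the best dimension-independent size for the Euclidean ball (see also [12]). They also show that general symmetric containers admit no such bound for factors below 2. For $k$ identical symmetric containers, the greedy algorithm of Gonzalez [11] certifies the factor 2 with $k+1$ points. In Euclidean space of fixed dimension $n$, $O(k/\varepsilon^n)$ points certify the factor $1+\varepsilon$ [2]. In arbitrary dimension, the analysis of Bădoiu and Clarkson [5] gives $k^{O(k/\varepsilon)}$. We are not aware of an earlier superpolynomial lower bound in this case, or of a study of certificates for different containers.

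Section 2 contains the definitions. In Sect. 3 we show that the Euclidean bound is sharp up to a constant in the exponent, for all $k\ge2$ and small $\varepsilon$. Section 4 treats different symmetric containers. There, a variant of the diameter partitioning of [9] leads to an exact formula in terms of Ramsey numbers. Larger factors are the subject of Sect. 5. The main lower bounds need high dimension. The superexponential estimates in Sects. 4 and 5 use the Ramsey colorings of [14] and [15].

## 2 Problem Formulation

Throughout, the containers $C_1,\dots,C_k\subset\mathbb R^n$ are 0-symmetric convex bodies, $\|\cdot\|_i$ is the norm with unit ball $C_i$, and $[k]=\{1,\dots,k\}$. For centers $c=(c_1,\dots,c_k)$ and a finite set $S$, let
$$\delta(p,c)=\min_i\|p-c_i\|_i,\qquad \rho(S,c)=\max_{p\in S}\delta(p,c),\qquad R(S)=\min_c\rho(S,c),$$
with $\rho(\emptyset,c)=0$. The radius of $S$ with respect to the single container $C_i$ is denoted by $R(S,C_i)$.

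**Definition 1.** Let $\alpha\ge1$. A set $S\subset P$ is an *$\alpha$-certificate* if $R(P)\le\alpha R(S)$. It is a *strong $\alpha$-certificate* if $\rho(P,c)\le\alpha\rho(S,c)$ for all $c$.

Strong certificates are often called strong core-sets. Let $H_k(\alpha)$ be the supremum of the size of a smallest $\alpha$-certificate, taken over all dimensions, containers and finite sets $P$. Define $H_k^*(\alpha)$ likewise for strong certificates. Every strong certificate is a certificate, so $H_k(\alpha)\le H_k^*(\alpha)$.

For an integer $h\ge1$, let $m_k(h)$ be the largest $m$ such that the edges of $K_m$ can be $k$-colored without a monochromatic odd cycle of length at most $2h+1$. Thus $m_k(1)=r_k(3)-1$. We put $m_k(0)=\infty$. Two results are used without proof.

* **(R1)** There is a constant $\gamma>0$ with $r_k(3)\ge(\gamma k^{1/3}/\log k)^k$ for all large $k$ (OpenAI [14]).
* **(R2)** For every fixed $h\ge1$, $m_k(h)^{1/k}\to\infty$ as $k\to\infty$ (Steiner [15]).

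## 3 Euclidean Containers

### 3.1 The Branch-and-Bound Tree as a Certificate

We first recall the argument of [5] in the form needed here.

**Lemma 1.** *If $k\ge2$, $\varepsilon>0$ and all $C_i$ are ellipsoids, every $P$ has a $(1+\varepsilon)$-certificate with at most $2k^{k(1+2/\varepsilon)}$ points.*

*Proof.* Scale so that $R(P)=1$, the case $R(P)=0$ being trivial. We build a tree of tuples $(S_1,\dots,S_k)$, starting with empty sets. A node is open if $R(S_i,C_i)<1/(1+\varepsilon)$ for all $i$. At an open node, choose $p\in P$ at $\|\cdot\|_i$-distance at least 1 from the circumcenter of each nonempty $S_i$. The $k$ children arise by adding $p$ to one of the $S_i$.

Suppose that adding $p$ to a nonempty $S_i$ moves its center by $\eta$ and raises its radius from $r$ to $r'<1$. Then $r'\ge1-\eta$. Also $r'^2\ge r^2+\eta^2$, since the old center is a convex combination of points of $S_i$ at distance $r$ from it. Hence $r'\ge(1+r^2)/2$, and $1/(1-r)$ increases by at least $1/2$. Consequently $|S_i|<1+2/\varepsilon$ at every open node, and there are at most $2k^{k(1+2/\varepsilon)}$ open nodes.

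Let $S$ consist of all chosen points. If $R(S)<1/(1+\varepsilon)$, following an optimal partition of $S$ would give an infinite path of open nodes. ∎

### 3.2 Balls and Half-Spaces

For the rest of this section all containers are Euclidean unit balls. We say that a vector $w$ *serves* a point $p$ if $\langle p,w\rangle\ge1$.

**Lemma 2.** *Let all points of $S$ have norm $r$, and let $M>1/r^2$. Then $R(S)^2\le r^2-1/M$ if and only if there are $k$ vectors of squared norm at most $M$ which together serve $S$.*

*Proof.* If $w$ serves $p$ and $\|w\|^2\le M$, then $\|p-w/M\|^2\le r^2-1/M$. Conversely, $\|p-c\|^2\le r^2-1/M$ says that $w=2c/(\|c\|^2+1/M)$ serves $p$. This vector has squared norm at most $M$. ∎

### 3.3 A Tree-Shaped Instance

Fix integers $k\ge2$ and $d\ge1$, and put
$$A=30\sqrt d,\qquad \beta=\frac{17}{16A},\qquad r^2=1+\beta^2,\qquad N=19kd,\qquad J=10^{11}kd.$$
We define a rooted tree with labels $\lambda(\tau)\in\{0,\dots,k\}$. The root has label 0. Every node $\tau$ of depth less than $N$ has two children with label $i$ for each $i\in[k]\setminus\{\lambda(\tau)\}$. These two children are called *twins*.

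Take an orthonormal system consisting of $e_0,\dots,e_k$, $z_1,\dots,z_J$, a vector $g_{\rm root}$, and one vector $f_{\tau,i}$ for each pair of twins. The twins with parent $\tau$ and label $i$ receive the two unit vectors
$$g=-\tfrac14\,g_\tau\pm\tfrac{\sqrt{15}}4\,f_{\tau,i}.\tag{1}$$
The set $P$ consists of the points
$$p_\tau=g_\tau+\beta e_{\lambda(\tau)}$$
for all nodes $\tau$, and of the *anchors*
$$e_i/A+\kappa z_j\qquad(i\in[k],\ j\in[J]),$$
where $\kappa=\sqrt{r^2-A^{-2}}<2$. All points have norm $r$.

The anchors tie the $i$-th ball to the direction $e_i$. This lets it cover most points with label $i$ at no extra cost. But once it covers a point with another label, it loses one of the two children of that point with label $i$, and another ball has to step in.

**Lemma 3.** $R(P)^2>r^2-1/(908d)$.

*Proof.* Otherwise, by Lemma 2, $P$ is served by vectors $w_1,\dots,w_k$ of squared norm at most $908d$. By Bessel's inequality there is a $j$ with $|\langle z_j,w_i\rangle|\le10^{-4}$ for all $i$. A vector $w$ among them that serves $e_i/A+\kappa z_j$ has $\langle e_i,w\rangle\ge(1-2\cdot10^{-4})A$, so
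$$\|w-Ae_i\|^2\le908d-1800(1-2\cdot10^{-4})d+900d<9d.$$
No vector satisfies this for two values of $i$. After renumbering, we therefore have $w_i=Ae_i+u_i$ with $\|u_i\|\le3\sqrt d$.

Since $\beta A=17/16$ and $\beta\|u_i\|<1/9$, whenever $w_i$ serves $p_\tau$ we get
$$\langle g_\tau,u_i\rangle\ge\tfrac89\ \text{ if }\lambda(\tau)\ne i,\qquad \langle g_\tau,u_i\rangle\ge-\tfrac1{16}-\tfrac19>-\tfrac29\ \text{ if }\lambda(\tau)=i.\tag{2}$$

Call $\tau$ *expensive* if $p_\tau$ is served by some $w_i$ with $i\ne\lambda(\tau)$. The root is expensive. Let $\tau$ be expensive because of $w_i$, and of depth less than $N$. By (1) and (2), one of its two children $\sigma$ with label $i$ has $\langle g_\sigma,u_i\rangle\le-2/9$. By (2), $w_i$ does not serve $p_\sigma$, so $\sigma$ is expensive.

We obtain a path of $N+1$ expensive nodes starting at the root. For some $i$, a number $t>19d$ of them satisfy $\langle g_\tau,u_i\rangle\ge8/9$. The vectors $g$ of two nodes at distance $l$ on this path have inner product $(-1/4)^l$. The sum of our $t$ vectors thus has squared norm at most $5t/3$, and
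$$\tfrac89\,t\le3\sqrt d\,\sqrt{5t/3}.$$
This gives $t<19d$, a contradiction. ∎

Call a node of depth $kd$ *balanced* if each label in $[k]$ occurs exactly $d$ times on the path from the root to it.

**Lemma 4.** *If $\tau$ is balanced, then $R(P\setminus\{p_\tau\})^2\le r^2-1/(904d)$.*

*Proof.* Let $\tau_0,\dots,\tau_L=\tau$ be the path from the root. Fix $i\in[k]$ and put
$$y_l=\begin{cases}1&\text{if }l<L\text{ and }\lambda(\tau_{l+1})=i,\\-1/2&\text{if }\lambda(\tau_l)=i,\\0&\text{otherwise.}\end{cases}$$
The first two cases exclude each other because consecutive labels differ. We have $\|y\|^2=5d/4$.

Let $u$ be the vector in the span of $g_{\tau_0},\dots,g_{\tau_L}$ with $\langle g_{\tau_l},u\rangle=y_l$ for all $l$. By (1), the vectors $g_{\tau_0}$ and $(4g_{\tau_l}+g_{\tau_{l-1}})/\sqrt{15}$, $1\le l\le L$, form an orthonormal basis of this span. Hence $\|u\|\le5\|y\|/\sqrt{15}<2\sqrt d$, and $w_i=Ae_i+u$ has squared norm at most $904d$.

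The vector $w_i$ serves the anchors with index $i$, and each $p_{\tau_l}$ with $\lambda(\tau_{l+1})=i$. We claim that it also serves $p_\sigma$ for every node $\sigma$ with label $i$ off the path. Writing $v(\sigma)=\langle g_\sigma,u\rangle$, we have to show $v(\sigma)\ge-1/16$ for these nodes.

First let $\sigma$ be a node off the path, with any label, whose parent is some $\tau_l$.

* If $\sigma$ is the twin of $\tau_{l+1}$, then $v(\sigma)=-y_{l+1}-y_l/2$. For $\lambda(\sigma)=i$ this equals 0. Otherwise $y_l\in\{0,-1/2\}$ and $y_{l+1}\in\{0,1\}$, so $v(\sigma)\in[-1,1/4]$.
* In all other cases $v(\sigma)=-y_l/4\in[-1/4,1/8]$. For $\lambda(\sigma)=i$ we have $y_l\ne1$, so $v(\sigma)\ge0$.

At every remaining node off the path, $v$ is $-1/4$ times its value at the parent. Multiplication by $-1/4$ maps $[-1,1/4]$ into its subinterval $[-1/16,1/4]$. This proves the claim.

Thus $w_1,\dots,w_k$ serve $P\setminus\{p_\tau\}$, and Lemma 2 applies. ∎

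**Theorem 1.** *Let $k\ge2$ and $0<\varepsilon\le10^{-6}$. There is a Euclidean $k$-center instance in which every $(1+\varepsilon)$-certificate has at least*
$$(k!)^{\lfloor10^{-6}/\varepsilon\rfloor}$$
*points. Hence, in unrestricted dimension, the worst-case size of a smallest $(1+\varepsilon)$-certificate is $k^{\Theta(k/\varepsilon)}$.*

*Proof.* Take $d=\lfloor10^{-6}/\varepsilon\rfloor$. Since $r^2<1.01$, Lemmas 3 and 4 give, for every balanced $\tau$,
$$\frac{R(P)^2}{R(P\setminus\{p_\tau\})^2}>1+\frac{4\cdot10^{-6}}d>(1+\varepsilon)^2.$$
So every $(1+\varepsilon)$-certificate contains $p_\tau$.

To count balanced nodes, concatenate $d$ permutations of $[k]$, each starting with a label different from the preceding one. For each permutation there are at least $k!/2$ choices, and $2^k$ choices between twins. This gives at least $(k!)^d$ balanced nodes. The upper bound is Lemma 1. ∎

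*Remark 1.* Consider a B&B run on this instance, with any rule for choosing branching points, which closes each leaf by a lower bound of at least $R(P)/(1+\varepsilon)$. Suppose that each such bound is valid for the subinstance consisting of the assigned points and at most $b$ further points. This includes the basic scheme of [9], where $b=0$, and its convex relaxation with $b$ unassigned points. The points used during the run form a $(1+\varepsilon)$-certificate, since an optimal partition of them is consistent with some leaf. The tree therefore has at least $(k!)^d/(b+1)$ nodes.

## 4 Different Containers

### 4.1 Strong Certificates and Diameter Partitioning

For a partition $V=(V_1,\dots,V_k)$ of a nonempty set $S$, with empty parts allowed, let
$$\operatorname{diam}V=\max_i\max_{p,q\in V_i}\|p-q\|_i,\qquad \operatorname{dist}(p,V)=\min_i\min_{q\in V_i}\|p-q\|_i.$$
The partitions with $\operatorname{diam}V\le2\rho$ are the generalized $k$-colorings of the $\rho$-distance graph in [9].

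**Algorithm 1**

> let $S$ consist of one point of $P$
> while some $p\in P$ and some partition $V$ of $S$ satisfy $\operatorname{dist}(p,V)>\operatorname{diam}V$:
> &emsp;choose such a pair with maximal $\operatorname{dist}(p,V)$
> &emsp;add $p$ to $S$
> return $S$

**Lemma 5.** *Algorithm 1 returns a strong 3-certificate with fewer than $r_k(3)$ points.*

*Proof.* Let $p_1,p_2,\dots$ be the points of $S$ in order of insertion. For $l\ge2$, let $V^l$ be the partition chosen with $p_l$, and let $D_l=\operatorname{dist}(p_l,V^l)$. Restricting a partition to a subset neither increases its diameter nor decreases distances to it. Hence $D_2\ge D_3\ge\cdots$.

For $j<l$, give the edge $\{j,l\}$ the color $i$ for which $p_j\in V_i^l$. A triangle $j<l<t$ of color $i$ would imply
$$D_l\le\|p_j-p_l\|_i\le\operatorname{diam}V^t<D_t\le D_l.$$
Thus $|S|<r_k(3)$.

Any centers $c$ induce a partition of the final set $S$ of diameter at most $2\rho(S,c)$. By the stopping rule, each point of $P$ is within $2\rho(S,c)$ of this partition. So $\rho(P,c)\le3\rho(S,c)$. ∎

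For fixed $k$, the algorithm needs only $O(|P|)$ norm evaluations. To show that its size bound is optimal, we turn colorings into point sets.

**Lemma 6.** *Let $h\ge0$ and $m\le m_k(h)$. There are vectors $a_i(v),b_i(v)\in\mathbb R^{2m}$, for $i\in[k]$ and $v\in[m]$, such that*

a) *for all $u\ne v$ there is an $i$ with $\|a_i(u)-b_i(v)\|_\infty\le1$;*

b) *$\|a_i(v)-b_i(v)\|_\infty=2h+3$ for all $i$ and $v$.*

*Proof.* Take a coloring of $K_m$ as in the definition of $m_k(h)$, or any coloring if $h=0$. For color $i$, form the bipartite graph with vertices $v',v''$ for $v\in[m]$, and with edges $u'v''$ and $v'u''$ whenever $\{u,v\}$ has color $i$. A path from $v'$ to $v''$ yields a monochromatic closed walk of odd length, so it has at least $2h+3$ edges.

Truncate the graph metric at $2h+3$ and map each vertex to the vector of its distances to all vertices. This is an isometry into $\ell_\infty^{2m}$. Let $a_i(v)$ and $b_i(v)$ be the images of $v'$ and $v''$. ∎

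All remaining examples use *block boxes*. The coordinates are split into one block per container. A container is the axis-parallel box with half-width 1 in its own block and a very large half-width in all other coordinates. Its norm is at least the $\ell_\infty$-norm of its own block. Conversely, for the finitely many points and centers specified in a construction, distance at most 1 in this block implies distance at most 1 in the norm.

**Theorem 2.** *For every $k\ge1$,*
$$H_k^*(\alpha)=r_k(3)-1\qquad\text{if }3\le\alpha<5,$$
*and $H_k^*(\alpha)=\infty$ if $\alpha<3$. The lower bounds hold for axis-parallel boxes.*

*Proof.* With the vectors of Lemma 6, let $P$ consist of the points $p_v=(a_1(v),\dots,a_k(v))$. Place all $k$ block boxes at $(b_1(v),\dots,b_k(v))$. They cover $P\setminus\{p_v\}$ with dilatation 1, but need dilatation at least $2h+3$ to reach $p_v$. For $\alpha<2h+3$, a strong $\alpha$-certificate must therefore contain all $m$ points. Apply this with $h=0$ and $h=1$, and use Lemma 5. ∎

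For $k=1,2,3$ the values are $2,5,16$. The case $\alpha<3$ is a familiar example (compare [7]).

### 4.2 Certifying the Optimal Value

The factor 2 can still be certified with a number of points independent of the dimension.

**Lemma 7.** $H_k(2)\le e\,k!$.

*Proof.* Choose $q_{()}\in P$ arbitrarily. For each nonempty sequence $(i_1,\dots,i_j)$ of distinct indices, let $q_{(i_1,\dots,i_j)}$ maximize
$$\min_{l\le j}\|q-q_{(i_1,\dots,i_{l-1})}\|_{i_l}$$
over $q\in P$. These points form a set $S$ of size at most $\sum_{j=0}^k k!/(k-j)!\le e\,k!$.

Fix an optimal covering of $S$. Starting with the empty sequence, repeatedly append the index of a container covering the current point. Eventually $q_{(i_1,\dots,i_j)}$ is covered by a container $i_l$ with $l\le j$. Then the minimum above is at most $2R(S)$ at its maximizer, and hence on all of $P$. So $R(P)\le2R(S)$. ∎

Theorem 2 gives no lower bound on $H_k$, because its instances may have good coverings other than the specified ones. The next lemma adds points and containers which exclude such coverings. It uses permutations to express "different from" by equalities, a device from hardness reductions such as those in [13].

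**Lemma 8.** *Let $h,k,t\ge1$ and $s\ge2$ be integers with $s^t\le m_k(h)$. If $K\ge s(k+t)$ and $\alpha<h+2$, then $H_K(\alpha)\ge(s!)^t$.*

*Proof.* Put $\Delta=2h+4$, and index the vectors of Lemma 6 by $v\in[s]^t$. The vector
$$b_i^+(v)=b_i(v)+\frac{b_i(v)-a_i(v)}{2h+3}$$
has $\ell_\infty$-distance 1 from $b_i(v)$ and $\Delta$ from $a_i(v)$.

We use $K$ block boxes. Among them are *test boxes* $T_{x,i}$, whose blocks hold the vectors just described, and *selector boxes* $U_{x,j}$ with one-dimensional blocks. Here $x\in[s]$, $i\in[k]$ and $j\in[t]$. Any further boxes also get one-dimensional blocks.

A *pattern* prescribes entries in some of the blocks. It contributes $K+1$ points to $P$. The $l$-th of them has the prescribed entries, and all its other coordinates equal $l\Delta$. There are three types of patterns.

* (A) For $j\in[t]$ and $y\in[s]$: the entry $y\Delta$ in the block of $U_{x,j}$, for all $x$.
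* (B) For $x\in[s]$, $i\in[k]$ and $v\in[s]^t$: the entry $b_i^+(v)$ in the block of $T_{x,i}$, and the entry $v_j\Delta$ in the block of $U_{x',j}$, for all $x'\ne x$ and all $j$.
* (C) For a tuple $\pi=(\pi_1,\dots,\pi_t)$ of permutations of $[s]$: the entry $a_i(\pi(x))$ in the block of $T_{x,i}$, for all $x$ and $i$. Here $\pi(x)=(\pi_1(x),\dots,\pi_t(x))$.

*We have $R(P)\ge h+2$.* Suppose that $P$ is covered with dilatation $\rho<\Delta/2$. Say that a box *hits* an entry in its own block if its center is within $\rho$ of the entry in that block. No box hits two entries at distance $\Delta$ or more. A box whose block is not prescribed by a pattern covers at most one of the pattern's $K+1$ points. So some prescribed entry of every pattern is hit.

By the patterns (A), for each $j$ there is a permutation $\pi_j$ such that $U_{x,j}$ hits $y\Delta$ exactly when $y=\pi_j(x)$. In a pattern (B) with $v=\pi(x)$, no selector entry is hit. Hence $T_{x,i}$ hits $b_i^+(\pi(x))$ and misses $a_i(\pi(x))$, for all $x$ and $i$. Then no entry of the pattern (C) for $\pi$ is hit, a contradiction.

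*Each pattern (C) is needed.* Given $\pi$, center $U_{x,j}$ at $\pi_j(x)\Delta$ and $T_{x,i}$ at $b_i(\pi(x))$ in their own blocks. Set all other center coordinates to zero, and take dilatation 1. This covers the patterns (A).

A pattern (B) with $v=\pi(x)$ is covered by $T_{x,i}$. If $v\ne\pi(x)$, then $v_j=\pi_j(x')$ for some $j$ and some $x'\ne x$, and $U_{x',j}$ covers it. The pattern (C) for any $\pi'\ne\pi$ is covered by Lemma 6a), applied at an $x$ with $\pi'(x)\ne\pi(x)$.

Thus a set $S\subset P$ containing no point of the pattern (C) for $\pi$ has $R(S)\le1$ and is not an $\alpha$-certificate. By Lemma 6, the $(s!)^t$ patterns (C) have different entries, so their point sets are disjoint. ∎

**Theorem 3.** *For $2\le\alpha<3$ and $K\to\infty$,*
$$K^{(1/8-o(1))K}\le H_K(\alpha)\le e\,K!.$$

*Proof.* Let $s=\lfloor K^{1/4}/\log K\rfloor$ and $k=t=\lfloor K/(2s)\rfloor$. Then $s=o(k^{1/3}/\log k)$, so (R1) gives $s^t\le m_k(1)$ for large $K$. Lemma 8 yields $H_K(\alpha)\ge(s/e)^{st}$, where $st=(1/2-o(1))K$. The upper bound is Lemma 7. ∎

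## 5 Larger Approximation Factors

We bound strong certificates by a version of the ladders of [1] and [7], with $k$ norms and decreasing radii.

**Definition 2.** An *$\alpha$-ladder* of length $m$ consists of points $p_1,\dots,p_m$, center tuples $c^1,\dots,c^m$, and radii $\rho_1\ge\dots\ge\rho_m>0$ such that
$$\delta(p_j,c^l)\le\rho_l\ \text{ for }j<l,\qquad\delta(p_l,c^l)>\alpha\rho_l\ \text{ for all }l.$$

Subsequences of ladders are again ladders.

**Lemma 9.** *Every $P$ has a strong $\alpha$-certificate whose points are those of an $\alpha$-ladder.*

*Proof.* For each subset of $P$ that is not a strong $\alpha$-certificate, fix a violating center tuple. This gives a finite family of tuples. Start with $S=\emptyset$. Among the tuples of the family with $\rho(P,c)>\alpha\rho(S,c)$, let $c^l$ maximize $\rho(P,c)$, and add to $S$ a point $p_l$ attaining this value. Repeat until no such tuple remains.

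The set of candidates only shrinks, so the values $\rho(P,c^l)$ do not increase. Take $\rho_l=\theta\rho(P,c^l)/\alpha$, with $\theta<1$ sufficiently close to 1. ∎

The next lemma is a metric version of the bound $2^k$ for set pairs and partite hypergraphs in [3] and [10].

**Lemma 10.** *An $\alpha$-ladder with $\rho_l+2\sum_{t>l}\rho_t\le\alpha\rho_l$ for all $l\ge2$ has length $m\le2^k$.*

*Proof.* Put $N_i(l)=\{j<l:\|p_j-c_i^l\|_i\le\rho_l\}$, so that $\bigcup_iN_i(l)=[l-1]$. Let $\Gamma_i(l)$ be the graph on $[m]$ obtained by making each $N_i(t)$ with $t>l$ a clique.

For $l\ge2$, no path in $\Gamma_i(l)$ joins $l$ to $N_i(l)$. Indeed, a shortest such path would use at most one edge of each clique, giving
$$\|p_l-c_i^l\|_i\le\rho_l+2\sum_{t>l}\rho_t\le\alpha\rho_l.$$
There is no such path in $\Gamma_i(l-1)$ either, since its additional edges lie inside $N_i(l)$.

Let $X_l$ be the linear space of real arrays $(x_i(j))_{i\in[k],\,j\in[m]}$ in which each $x_i$ is constant on the components of $\Gamma_i(l)$. Then $X_{l-1}\subset X_l$. Let $\varphi_j(x)\in\mathbb R^{2^k}$ list all multilinear monomials in $x_1(j),\dots,x_k(j)$, including 1. We show by induction that $\varphi_1,\dots,\varphi_l$ are linearly independent for generic $x\in X_l$. This is clear for $l=1$.

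Take a generic $x\in X_{l-1}$. Then $\varphi_1,\dots,\varphi_{l-1}$ are independent. Whenever $N_i(l)\ne\emptyset$, the function $x_i$ has a constant value $y_i\ne x_i(l)$ on $N_i(l)$. The multilinear polynomial $\prod_{i:N_i(l)\ne\emptyset}(\xi_i-y_i)$ thus defines a linear functional that vanishes on $\varphi_1,\dots,\varphi_{l-1}$ but not on $\varphi_l$. Independence therefore holds at one point of $X_l$, and hence generically. The case $l=m$ gives $m\le2^k$. ∎

For equal radii we adapt the weighting argument of Axenovich, Cames van Batenburg, Janzer, Michel and Rundström [4].

**Lemma 11.** *Let $h\ge1$ be an integer and $\mu=(2k)^{1/h}$. A $(2h+1)$-ladder with equal radii has length $m\le(1+\mu)^{2k}$.*

*Proof.* Scale the radii to 1. For $j<l$, give the arc $(j,l)$ a color $i$ with $\|p_j-c_i^l\|_i\le1$. For $U\subset[m]$ and $j\in U$, let $\deg_Uj$ be the number of colors on arcs leaving $j$ plus the number of colors on arcs entering $j$, both counted within $U$. Give $j$ the weight $(1+\mu)^{-\deg_Uj}$.

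Choose a nonempty $U$ of maximal total weight $W$ and, subject to this, of minimal size. It suffices to show $|U|=1$, since then $m(1+\mu)^{-2k}\le W=1$.

Suppose $|U|\ge2$. The first or the last element of $U$, say $z$, has weight at most $W/2$. All arcs at $z$ have the same direction. For some color $i$, the neighbors of $z$ in that color have total weight at least $W/(2k)$.

Form the bipartite graph with vertices $j',j''$ for $j\in U$ and an edge $j'l''$ for each arc $(j,l)$ of color $i$. Start at the copy of $z$ that is not isolated. Let $Y_t\subset U$ be the nonempty set of indices of the vertices reached by walks of length exactly $t$, and let $W_t$ be its weight. For $t\le h$, the sets $Y_t$ and $Y_{t+1}$ are disjoint. Otherwise a walk of length at most $2h+1$ would join some $j'$ to $j''$, giving $\|p_j-c_i^j\|_i\le2h+1$.

Since $W_{h+1}\le W\le\mu^hW_1$, some $t\in[h]$ satisfies $W_{t+1}\le\mu W_t$. Delete $Y_{t+1}$ from $U$. Each element of $Y_t$ loses color $i$ in one direction, so its weight grows by a factor of at least $1+\mu$. No remaining weight decreases. We have found a smaller nonempty set of weight at least $W$, a contradiction. ∎

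**Theorem 4.**

a) *For every fixed $\alpha\ge1$, $H_k(\alpha)^{1/k}\to\infty$ as $k\to\infty$.*

b) *For all integers $h,k\ge1$,*
$$H_k^*(2h+2)\le3\cdot2^k\bigl(1+(2k)^{1/h}\bigr)^{2k}.$$
*In particular, $3\cdot18^k$ points suffice for the factor $2\lceil\log_2(2k)\rceil+2$.*

c) *$H_k(\alpha)\ge2^k$ for all $\alpha$, and $H_k(\alpha)=H_k^*(\alpha)=2^k$ for $\alpha\ge2^{k+1}-1$.*

*Proof.* a) Fix $h\ge1$ with $h+2>\alpha$, and fix $s\ge2$. By (R2), Lemma 8 applies with $k=t=\lfloor K/(2s)\rfloor$ for all large $K$. Hence $\liminf_K H_K(\alpha)^{1/K}\ge(s!)^{1/(2s)}$, which is unbounded in $s$.

b) Take the ladder of Lemma 9 with $\alpha=2h+2$, and put $q=\alpha/(2h+1)$. Group its indices into classes according to the integer $\lfloor\log_q\rho_l\rfloor$. Within one class, replacing all radii by the largest one gives a $(2h+1)$-ladder. By Lemma 11, each class has at most $(1+(2k)^{1/h})^{2k}$ elements.

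Now choose one index from each nonempty class whose number has a given residue modulo 3. Successive chosen radii decrease by a factor of at least $q^2\ge1+2/(2h+1)$. In this subsequence,
$$\rho_l+2\sum_{t>l}\rho_t\le\Bigl(1+\frac2{q^2-1}\Bigr)\rho_l\le\alpha\rho_l.$$
By Lemma 10, there are at most $3\cdot2^k$ nonempty classes in total.

c) Take $P=\{0,3\alpha\}^k$ and block boxes with one-dimensional blocks. With dilatation below $3\alpha/2$, the $i$-th box misses one of the two values of the $i$-th coordinate. Some point then stays uncovered, so $R(P)>\alpha$. If any one point is removed, centering all boxes at the opposite vertex covers the rest with dilatation 1. Thus all $2^k$ points are needed.

For $\alpha\ge2^{k+1}-1$, an $\alpha$-ladder of length $2^k+1$ would satisfy the hypothesis of Lemma 10, which is impossible. Lemma 9 gives the upper bound. ∎

*Remark 2.* For constant $\alpha\ge3$ we have not determined the order of $\log H_k(\alpha)$. It grows faster than $k$ and is $O(k\log k)$. By Lemma 8, a bound $m_k(h)\ge k^{\Omega(k)}$ would give the order $k\log k$ for all $2\le\alpha<h+2$.

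## References

1. Abbasi, F., Banerjee, S., Byrka, J., Chalermsook, P., Gadekar, A., Khodamoradi, K., Marx, D., Sharma, R., Spoerhase, J.: Parameterized approximation schemes for clustering with general norm objectives. In: Proc. 64th IEEE Symp. Found. Comput. Sci. (2023)
2. Agarwal, P.K., Procopiuc, C.M.: Exact and approximation algorithms for clustering. Algorithmica 33, 201–226 (2002)
3. Alon, N.: An extremal problem for sets with applications to graph theory. J. Combin. Theory Ser. A 40, 82–89 (1985)
4. Axenovich, M., Cames van Batenburg, W., Janzer, O., Michel, L., Rundström, M.: An improved upper bound for the multicolour Ramsey number of odd cycles. arXiv:2510.17981 (2025)
5. Bădoiu, M., Clarkson, K.L.: Smaller core-sets for balls. In: Proc. 14th ACM-SIAM Symp. Discrete Alg., pp. 801–802 (2003)
6. Bădoiu, M., Har-Peled, S., Indyk, P.: Approximate clustering via core-sets. In: Proc. 34th ACM Symp. Theor. Comput., pp. 250–257 (2002)
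7. Bourneuf, R., Pilipczuk, M.: Bounding ε-scatter dimension via metric sparsity. arXiv:2410.10191 (2024)
8. Brandenberg, R., König, S.: No dimension-independent core-sets for containment under homothetics. Discrete Comput. Geom. 49, 3–21 (2013)
9. Brandenberg, R., Roth, L.: New algorithms for k-center and extensions. In: COCOA 2008, LNCS 5165, pp. 64–78 (2008)
10. Bucić, M., Korándi, D., Sudakov, B.: Covering graphs by monochromatic trees and Helly-type results for hypergraphs. Combinatorica 41, 319–352 (2021)
11. Gonzalez, T.F.: Clustering to minimize the maximum intercluster distance. Theor. Comput. Sci. 38, 293–306 (1985)
12. Kerber, M., Sharathkumar, R.: Approximate Čech complexes in low and high dimensions. arXiv:1307.3272 (2013)
13. Lokshtanov, D., Marx, D., Saurabh, S.: Slightly superexponential parameterized problems. SIAM J. Comput. 47, 675–702 (2018)
14. OpenAI: Superexponential lower bound for the multicolor Ramsey number of the triangle (2026). Cited as stated in Steiner, R.: Multicolor Ramsey numbers of odd cycles are superexponential, arXiv:2608.02537
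15. Steiner, R.: Locally bipartite subgraphs via multicolor Ramsey numbers. arXiv:2608.02522, Theorem 1.7 (2026)
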